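# Right Flows, Wrong Travellers - Frank-Wolfe Methods Can Misplace Almost All Traffic in Select Link Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe method and its conjugate variants solve the Traffic Assignment Problem by averaging all-or-nothing loadings. The same averages are used in select link analysis, to tell which origin-destination pairs use a link. We show that in the worst case the answer is almost the opposite of the maximum entropy answer. This holds for every choice of link costs and averaging weights, provided that ties between shortest routes are broken consistently.

For every $\varepsilon>0$ we construct an acyclic network with affine travel times and a marked link for each pair. The maximum entropy equilibrium sends a share of at least $1-\varepsilon$ of each pair's demand over its marked link, while every average of all-or-nothing loadings has mean share at most $\varepsilon$. We further construct networks with $N$ origins on which the failure persists when each loading may split the origins into $N/C(\varepsilon)$ groups with separate cost vectors. With $N$ groups the maximum entropy solution is attainable on every network. Our networks are very large and purpose-built.

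## Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) has a simple structure in traffic assignment. Each iteration sends all demand along the shortest routes for one vector of link costs, and this all-or-nothing (AON) loading is averaged with the earlier ones. Mitradjieva and Lindberg (2013) kept this structure in their conjugate and bi-conjugate methods, CFW and BFW, and made it competitive with origin-based algorithms (Bar-Gera, 2002) at practical accuracies. They also observed that, since their iterates remain convex combinations of AON loadings, select link analysis carries over from plain FW.

Whether such an analysis can be trusted is another matter. The equilibrium determines how much traffic a link carries, but not whose traffic it is. The accepted remedy is to select the equilibrium route flow of maximum entropy (Rossi, McNeil, & Hendrickson, 1989), (Bar-Gera & Boyce, 1999). This flow is stable under changes in the data (Lu & Nie, 2010). It also satisfies the condition of proportionality, which is weaker in general (Bar-Gera, 2006), (Borchers et al., 2015). Special algorithms have been built around that condition (Bar-Gera, 2010).

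Bar-Gera, Boyce, and Nie (2012) measured how the route flows of standard software deviate from proportionality. Florian and Morosan (2014) argued, with computational evidence, that FW and its variants also deliver proportionality and unique class flows. One might then hope that a well designed member of the FW family always gives approximately the maximum entropy select link volumes.

We show that no member does. Assume that ties between shortest routes are broken consistently, in the sense of Definition 1 below. Then there are networks on which every average of AON loadings misplaces almost all demand, as measured on one link per origin-destination pair (Theorem 1). The cause is that the origins share a cost vector, and we determine how much sharing is possible. For $N$ origins and any fixed error level below 100%, the number of origin groups with separate cost vectors needed in the worst case is of order $N$ (Theorem 2 and Proposition 1).

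The idea is as follows. Maximum entropy favours a corridor that offers $M$ equally good routes by a factor $M$. A shortest path computation can imitate this only by giving one of these routes a discount. In our network their links also serve travellers who have no choice, and for them the discounts appear as irregularities in the costs. Along a long route the irregularities add up and drown any single discount.

The work closest in method is that of Bodwin (2019), who characterizes the route systems that are uniquely shortest for one cost vector. Here we must control all averages of such systems, and only through single-link statistics. Imitating a Gibbs distribution by minimizing perturbed costs is known in machine learning as perturb-and-MAP (Papandreou & Yuille, 2011).

Our tools are classical. Appendix A uses the expander mixing lemma (Alon & Chung, 1988). Appendix B adapts the Fourier proof of the Kolmogorov-Rogozin inequality (Esseen, 1966) to a Markov chain, where closed cycles play a role similar to that in (Dolgopyat & Sarig, 2023). Linearly independent directions are used to obtain unique paths, as in (Wenger, 1991).

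Section 1 describes the route flows that FW methods can produce. Section 2 contains the construction and the two theorems. In Section 3 we draw consequences for class flows, entropy, proportionality and stochastic loading.

## 1 Frank-Wolfe Methods and Their Route Flows

### 1.1 The Maximum Entropy Equilibrium

Consider a network with nodes $\mathcal N$, links $\mathcal A$ and origin-destination (OD) pairs $\mathcal C$. Pair $w$ has demand $d_w>0$ and the set $\mathcal R_w$ of all simple paths between its end nodes as routes. A route flow $h\ge0$ satisfies $\sum_{r\in\mathcal R_w}h_r=d_w$ and induces link flows $x_a$. The travel times $t_a(x_a)$ are positive, continuous and strictly increasing.

A route flow is an *equilibrium* if it uses only shortest routes. The equilibrium link flow $x^*$ is unique, and the equilibria are exactly the route flows that induce it (e.g. (Patriksson, 1994, Ch. 2)). We write $h^*$ for the unique equilibrium that maximizes the entropy
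$$\mathcal H(h)=-\sum_{w\in\mathcal C}\sum_{r\in\mathcal R_w}h_r\log(h_r/d_w).$$
A *select link analysis* reports the shares
$$\sigma_{wa}(h)=\frac1{d_w}\sum_{r\in\mathcal R_w:\ a\in r}h_r .$$

On an acyclic network, with any demands, we can make $h^*$ the *uniform flow* $h_r=d_w/|\mathcal R_w|$. Number the nodes in topological order, and let $\lambda_a\ge1$ be the number of the head of $a$ minus that of its tail. Let $\bar x$ be the link flow of the uniform flow, and put
$$t_a(x_a)=\lambda_a\,\frac{1+x_a}{1+\bar x_a}. \tag{1}$$
At $\bar x$ all routes of a pair take the same time, so the uniform flow is an equilibrium. It maximizes $\mathcal H$ among all route flows, and hence equals $h^*$.

### 1.2 Mixtures of All-or-Nothing Loadings

**Definition 1** *Split the origins into at most $J$ groups. Give each group a vector of positive link costs under which every OD pair of the group has a unique shortest route. The route flow that sends all demand along these routes is a $J$-loading. A $J$-mixture is a convex combination of $J$-loadings, whose groups and costs may all be different.*

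A 1-loading is an ordinary AON loading with consistent tie-breaking, meaning that ties are resolved as by a small perturbation of the link costs. On an acyclic network this covers the rule of entering each node by the lowest numbered link that lies on a shortest path. To see this, use perturbations that grow rapidly with the topological number of the head of the link. Some such requirement is needed, since under (1) all routes tie at equilibrium and arbitrary tie-breaking could produce any route flow.

When started from such a loading, FW, CFW, BFW and the method of successive averages produce 1-mixtures. So do PARTAN with its usual step bounds (LeBlanc, Helgason, & Boyce, 1985) and restricted simplicial decomposition (Hearn, Lawphongpanich, & Ventura, 1985). Variants that update $J$ fixed groups of origins separately produce $J$-mixtures. The definition places no restriction on how costs and weights are found.

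At the other extreme every origin has its own costs. The next result is a restatement of the known approach proportion formula for $h^*$ (Akamatsu, 1997), (Bar-Gera & Boyce, 1999).

**Proposition 1** *On any network with $N$ origins, $h^*$ is an $N$-mixture.*

**Proof:** Fix an origin and let $y$ be its link flow in $h^*$. The links with $y_a>0$ lie on shortest routes from the origin, so they form an acyclic graph. Let $\alpha_a$ be the fraction of the $y$-flow into the head of $a$ that arrives on $a$.

The route flow $\hat h_r=d_w\prod_{a\in r}\alpha_a$ has link flow $y$, by induction in reverse topological order. Its entropy is $-\sum_a y_a\log\alpha_a$. By Gibbs' inequality this is an upper bound on the entropy of every route flow of this origin with link flow $y$. Hence $\hat h$ agrees with $h^*$ on this origin.

Now let each node with positive inflow choose one entering link, independently and with probabilities $\alpha_a$. This gives a random tree that contains the route $r$ with probability $\prod_{a\in r}\alpha_a$. Its routes are uniquely shortest if tree links cost $1/|\mathcal N|$ and other links cost 1. Doing this for each origin writes $h^*$ as the expectation of a random $N$-loading. $\diamond$

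## 2 Networks on Which All Mixtures Fail

We build small blocks, join them into long corridors, and place $K$ corridors in parallel. Fix an integer $K\ge4$ and put
$$\eta=1/K,\qquad M=K^K,\qquad k=24M.$$
Let $p\equiv1 \pmod k$ be a prime. By Dirichlet's theorem it may be taken arbitrarily large. Let $F$ be the field with $p$ elements, $G$ the subgroup of index $k$ in $F\setminus\{0\}$, and $U=F\setminus(G\cup\{0\})$.

We call $(i,j)\in F^2$ *plain* if $j-i\in U$ and *multiple* if $j-i\in G$. The uniform distributions on these two sets of pairs are denoted $\mu_U$ and $\mu_G$.

### 2.1 The Block

For each $g\in G$ and $m\in\{1,\dots,M\}$ choose $u,u'\in U$ with $u''=u+u'-g\in U$, in such a way that all $3M|G|$ chosen elements $u,u',u''$ are distinct.

This can be done greedily. The set $W$ consisting of $0$, $G$ and the earlier choices has at most $1+p/6$ elements. For uniformly random $(u,u')\in F^2$, the probability that $u=u'$ or that one of $u,u',u''$ lies in $W$ is at most $(3|W|+1)/p<1$. Outside this event $u''$ also differs from $u$ and $u'$, since $g\in W$.

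A *block* has a set of input nodes and a set of output nodes, each indexed by $F$. For each $(g,m)$ and each $i\in F$ it has an inner node with
$$\text{links from the inputs } i,\ i'=i+g-u', \qquad\text{links to the outputs } j=i+g,\ j'=i+u. \tag{2}$$
The four routes through this node have the differences $g,u,u',u''$ between output and input. Every plain pair whose difference was not chosen gets a direct link. Thus a plain pair has exactly one route, a multiple pair has exactly $M$ routes, and a pair $(i,i)$ has none.

Given link costs in a block $\beta$, let $c(i,j)$ be the cost of a cheapest route from $i$ to $j$. View the plain pairs as the edges of a bipartite graph. The *irregularity* $\nu(\beta)$ is the largest absolute value of the alternating sum of $c$ around a simple cycle of this graph.

We first show that a multiple pair cannot get a large discount in a block of small irregularity.

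**Lemma 1** *There are functions $\varphi,\psi$ on $F$ such that*
$$|c(i,j)-\varphi(i)-\psi(j)|\le\nu(\beta)\quad\text{for plain pairs,}$$
$$c(i,j)\ge\varphi(i)+\psi(j)-3\nu(\beta)\quad\text{for multiple pairs.}$$

**Proof:** Choose $\varphi,\psi$ with $c(i,j)=\varphi(i)+\psi(j)$ on a spanning forest of the bipartite graph. Any other plain pair closes a simple cycle with the forest. The alternating sum around this cycle is $\pm(c(i,j)-\varphi(i)-\psi(j))$, which gives the first claim.

A route of a multiple pair passes through a node (2). The pairs $(i,j')$, $(i',j)$ and $(i',j')$ are plain, and their only routes pass through the same node. The route therefore costs $c(i,j')+c(i',j)-c(i',j')$, and the second claim follows from the first. $\diamond$

The next lemma says that a bounded number of additive comparisons cannot single out the multiple pairs. It is proved in Appendix A.

**Lemma 2** *For all sufficiently large $p$ the following holds. If $P_\kappa,Q_\kappa$ are any real functions on $F$ and*
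$$\Omega=\{(i,j):P_\kappa(i)+Q_\kappa(j)\le0\ \text{ for }\kappa=1,\dots,K-1\},$$
*then $\mu_G(\Omega)\le\mu_U(\Omega)+\eta$.*

We fix such a $p$, and then an integer $n$ so large that
$$80K\sqrt{p^3/(\eta n)}\le\eta. \tag{3}$$

### 2.2 The Corridor

**Lemma 3** *For some $D$, with $R=4D$ and $V=F^D$, there are vectors $v_{\ell\rho}\in V$, $1\le\ell\le n$, $1\le\rho\le R$, such that*

*a) any $2n$ of them are linearly independent;*

*b) for each $\ell$, every nonzero linear functional on $V$ vanishes on at most half of $v_{\ell1},\dots,v_{\ell R}$.*

**Proof:** Choose the vectors independently and uniformly. By union bounds, a) fails with probability at most $(nRp)^{2n}p^{-D}$, and b) with probability at most $np^D2^Rp^{-R/2}=n(16/p)^D$. Both tend to zero as $D\to\infty$. $\diamond$

A *corridor* has layers $V_0,\dots,V_n$, each a copy of $V$. For each $\ell$, each $\rho$ and each line $\{y+iv_{\ell\rho}:i\in F\}$ in $V$, insert one block. Its inputs are the points of the line in $V_{\ell-1}$ and its outputs are the points of the line in $V_\ell$, both indexed by $i$ from a fixed base point $y$.

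A *word* is a sequence of $n$ *letters* $(\rho_\ell,u_\ell)$ with $u_\ell\ne0$. From a start $Y_0\in V_0$ it defines the walk
$$Y_\ell=Y_{\ell-1}+u_\ell v_{\ell\rho_\ell}.$$
By a), the difference $Y_n-Y_0$ determines the word, so all routes from $Y_0$ to $Y_n$ follow this walk. Call a letter plain if $u_\ell\in U$ and multiple if $u_\ell\in G$. There is one route if all letters are plain, and there are $M$ routes if exactly one letter is multiple.

We use two random walks, both with $Y_0$ uniform. In the *plain walk* the letters are independent and uniform among the plain ones. The *marked walk* is the same, except that at a uniformly chosen position $\ell$ the letter is uniform among the multiple ones. Given link costs, let $C$ be the cost of a cheapest route from $Y_0$ to $Y_n$. It is the sum of the $n$ block costs $c(i,j)$ along the walk.

Irregularities accumulate along the plain walk, and no terms at its two ends can cancel them. The proof is given in Appendix B.

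**Lemma 4** *Let $\nu>0$, and suppose that at least a fraction $\eta$ of the blocks of the corridor have $\nu(\beta)\ge\nu$. Then for any real functions $A,B$ on $V$,*
$$\Pr\nolimits_{\rm plain}\big(|A(Y_0)+C+B(Y_n)|\le4\nu\big)\le80\sqrt{p^3/(\eta n)} .$$

We now combine the lemmas to show that a multiple letter gives a corridor almost no advantage, whatever the costs.

**Lemma 5** *Take any link costs in the corridor and any real functions $A_\kappa,B_\kappa$ on $V$, $\kappa=1,\dots,K-1$. Put $\Delta_\kappa=A_\kappa(Y_0)+C+B_\kappa(Y_n)$. Then*
$$\Pr\nolimits_{\rm marked}(\text{all }\Delta_\kappa\le0)\le\Pr\nolimits_{\rm plain}(\text{all }\Delta_\kappa\le0)+3\eta .$$

**Proof:** Let $\nu\ge0$ be the largest number such that at least a fraction $\eta$ of the blocks have $\nu(\beta)\ge\nu$. Then less than a fraction $\eta$ have $\nu(\beta)>\nu$.

Draw an independent uniform position $\ell$ for the plain walk too. In both walks, condition on $\ell$, on the block $\beta$ used in step $\ell$, and on all letters except the $\ell$th. Given $\ell$, the node $Y_{\ell-1}$ is uniform and independent of the letters. Hence the conditioning data have the same distribution in the two walks, and $\beta$ is uniform over all blocks.

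The only remaining randomness is the pair $(i,j)$ used in $\beta$. It has distribution $\mu_G$ in the marked walk and $\mu_U$ in the plain walk. The walk before $\beta$ is determined by $i$, and the walk after $\beta$ by $j$. So
$$\Delta_\kappa=P_\kappa(i)+c(i,j)+Q_\kappa(j),$$
with the same functions $P_\kappa,Q_\kappa$ in both cases.

Suppose that $\nu(\beta)\le\nu$. With $\varphi,\psi$ from Lemma 1, let
$$\Omega=\{(i,j):P_\kappa(i)+\varphi(i)+\psi(j)+Q_\kappa(j)\le3\nu\ \text{ for all }\kappa\}.$$
A multiple pair with all $\Delta_\kappa\le0$ belongs to $\Omega$. A plain pair in $\Omega$ has all $\Delta_\kappa\le4\nu$. Apply Lemma 2, average over the conditioning data, and add $\eta$ for the blocks with $\nu(\beta)>\nu$. This gives
$$\Pr\nolimits_{\rm marked}(\text{all }\Delta_\kappa\le0)\le\Pr\nolimits_{\rm plain}(\text{all }\Delta_\kappa\le4\nu)+2\eta .$$
If $\nu=0$ we are done. Otherwise $\sum_\kappa\Pr_{\rm plain}(0<\Delta_\kappa\le4\nu)\le\eta$ by Lemma 4 and (3). $\diamond$

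### 2.3 One Cost Vector per Loading

Take $K$ disjoint corridors. Add an origin for each $\mathbf y\in V^K$, with a link to the node $y_\kappa$ in the first layer of each corridor $\kappa$. Add a destination for each $\mathbf z\in V^K$, with a link from the node $z_\kappa$ in the last layer of each corridor $\kappa$.

The pair $w=(\mathbf y,\mathbf z)$ is an OD pair, with demand 1, if a word leads from $y_\kappa$ to $z_\kappa$ for every $\kappa$, and exactly one of the $nK$ letters is multiple. The corridor with this letter is the *marked corridor* of $w$. The link from $\mathbf y$ into it is the *marked link* $a_w$. The travel times are given by (1).

**Theorem 1 (One cost vector)** *For every $\varepsilon\in(0,1)$ there is an acyclic network with unit demands, positive increasing affine travel times, and a link $a_w$ for each OD pair $w$, such that*
$$\sigma_{wa_w}(h^*)\ge1-\varepsilon\quad\text{for all }w, \tag{4}$$
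*whereas every 1-mixture $h$ satisfies*
$$\frac1{|\mathcal C|}\sum_{w\in\mathcal C}\sigma_{wa_w}(h)\le\varepsilon. \tag{5}$$

**Proof:** Use the network above with $K=\lceil4/\varepsilon\rceil$. Each OD pair has $M$ routes through its marked corridor and one through each of the others. Since $h^*$ is uniform,
$$\sigma_{wa_w}(h^*)=\frac{M}{M+K-1}\ge1-\eta,$$
which gives (4).

By linearity it suffices to prove (5) for a 1-loading. Perturb its cost vector so that distinct paths have distinct costs. A small enough perturbation does not change the loading.

Since end points determine words, a uniformly random OD pair can be generated as follows. Choose $\kappa$ uniformly, run a marked walk in corridor $\kappa$, and run independent plain walks in the other corridors. Say that a corridor *wins* if it contains the cheapest route from $\mathbf y$ to $\mathbf z$. The left side of (5) is the probability that corridor $\kappa$ wins.

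Fix $\kappa$ and the walks in the other corridors. Then $\mathbf y$ is a function of the start $Y_0$ of the walk in corridor $\kappa$, and $\mathbf z$ is a function of its end $Y_n$. For each $\kappa'\ne\kappa$, the cheapest cost through $\kappa$ minus the cost through $\kappa'$ therefore has the form $A_{\kappa'}(Y_0)+C+B_{\kappa'}(Y_n)$.

By Lemma 5, corridor $\kappa$ wins with probability at most $\pi_\kappa+3\eta$, where $\pi_\kappa$ is its probability of winning when all $K$ walks are plain. Exactly one corridor wins in that experiment, so $\sum_\kappa\pi_\kappa=1$. Averaging over $\kappa$ gives the bound $1/K+3\eta=4\eta\le\varepsilon$. $\diamond$

By Markov's inequality, all but a fraction $\sqrt\varepsilon$ of the pairs have $\sigma_{wa_w}(h)\le\sqrt\varepsilon$. The bound holds at every iteration and in the limit.

The link flows are not at fault. Every vertex of the polytope of feasible link flows comes from a 1-loading, so some 1-mixture induces $x^*$ exactly. That mixture puts the right volume on every link, and fills the marked links with the wrong travellers.

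### 2.4 Many Cost Vectors per Loading

One could try to escape Theorem 1 by giving different batches of origins different costs. We now show that in the worst case this helps only if the batches have bounded average size.

**Theorem 2 (Many cost vectors)** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ with the following property. For each $N\ge C(\varepsilon)$ there is an acyclic network with $N$ origins, at most $C(\varepsilon)N^2$ links, unit demands, positive increasing affine travel times and links $a_w$, such that (4) holds, and (5) holds for every $J$-mixture with $J\le N/C(\varepsilon)$.*

**Proof:** Let $\Gamma$ be the network of Theorem 1 for $\varepsilon/2$. It has $N_0=p^{DK}$ origins, each with the same number of OD pairs. Identify these origins with the field $\mathbb F$ of order $N_0$.

Identify $N$ new origins with distinct vectors $o\in\mathbb F^m$, where $m$ is minimal with $N_0^m\ge N$. Let $\mathcal T$ be the set of affine maps $\tau:\mathbb F^m\to\mathbb F$. Then $|\mathcal T|\le NN_0^2$. For uniform $\tau\in\mathcal T$ the values $\tau(o)$ are uniform and pairwise independent.

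Take a copy $\Gamma_\tau$ of $\Gamma$ for each $\tau$, and link each new origin $o$ to the node $\tau(o)$ of $\Gamma_\tau$. Only the new origins have demand. There is a unit demand from $o$ to the node $\mathbf z$ of $\Gamma_\tau$ whenever $(\tau(o),\mathbf z)$ is an OD pair of $\Gamma$. The new pair inherits the routes and the marked link of the old one. With travel times (1), property (4) holds. The number of links is $O(N^2)$, with a constant depending on $\varepsilon$.

Consider a $J$-loading and one of its groups $I$. Perturb the cost vector of $I$ as before. It then defines a 1-loading in each $\Gamma_\tau$. Let $b_\tau(\mathbf y)\in[0,1]$ be the fraction of the OD pairs of $\mathbf y$ that use their marked link in this loading. By Theorem 1, the mean of $b_\tau$ over $\mathbf y$ is at most $\varepsilon/2$.

Let $f_\tau(\mathbf y)$ be the fraction of the origins $o\in I$ with $\tau(o)=\mathbf y$. Pairwise independence gives $\mathbb E_\tau|f_\tau(\mathbf y)-1/N_0|\le(N_0|I|)^{-1/2}$. The fraction of the OD pairs of $I$ that use their marked link is therefore
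$$\mathbb E_\tau\sum_{\mathbf y}f_\tau(\mathbf y)b_\tau(\mathbf y)\le\frac\varepsilon2+\frac12\,\mathbb E_\tau\sum_{\mathbf y}\Big|f_\tau(\mathbf y)-\frac1{N_0}\Big|\le\frac\varepsilon2+\frac12\sqrt{\frac{N_0}{|I|}} .$$
Weight the groups by $|I|/N$ and use $\sum_I\sqrt{|I|}\le\sqrt{JN}$. The left side of (5) is then at most $\varepsilon/2+\frac12\sqrt{N_0J/N}$, which is at most $\varepsilon$ when $J\le\varepsilon^2N/N_0$. The bound extends to mixtures by linearity. $\diamond$

By Proposition 1, the order $N$ in Theorem 2 cannot be improved.

## 3 Applications to Traffic Assignment Problems

In this section the network is that of Theorem 1 or 2, and "mixture" means a mixture covered by the respective theorem.

### 3.1 Class Flows and Entropy

The error survives aggregation over OD pairs. Divide the travellers into $K$ classes with identical travel times, according to the index of their marked corridor. In $h^*$ every class sends a share of at least $1-\varepsilon$ through corridors with its own index. In a mixture, a share of at most $\varepsilon$ of the total demand travels in this way. The entropy is lost as well.

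**Corollary 1** *On these networks every mixture $h$ has $\mathcal H(h)\le2\varepsilon\,\mathcal H(h^*)$.*

**Proof:** A traveller of pair $w$ chooses one of $K$ corridors and, in the marked corridor only, one of $M$ routes. So the pair has entropy at most $\log K+\sigma_{wa_w}(h)\log M$. Now use (5), $\log K=\eta\log M\le\varepsilon\log M$ and $\mathcal H(h^*)\ge|\mathcal C|\log M$. $\diamond$

The choice of entropy as criterion is not essential for (4). The uniform flow is also the unique minimizer of $\sum_rh_r^2$, and of $\sum_r\theta(h_r)$ for any strictly convex $\theta$.

### 3.2 Proportionality

Two segments $\gamma,\gamma'$ are *alternative* if they have the same end nodes and no other node in common. A route flow is *proportional* if
$$h(\xi\gamma\zeta)\,h(\xi'\gamma'\zeta')=h(\xi\gamma'\zeta)\,h(\xi'\gamma\zeta') \tag{6}$$
whenever $\gamma,\gamma'$ are alternative and the four concatenations are routes of OD pairs. Since proportionality is weaker than maximum entropy, one might hope to reach some other proportional equilibrium. This can be ruled out.

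**Corollary 2** *The networks can be extended by two nodes, their incident links and one OD pair, with travel times again given by (1), so that $h^*$ is the only proportional equilibrium. Statements (4) and (5) remain true for the original OD pairs.*

**Proof:** Add a node $s$ with links to all nodes without entering links, and a node $t$ with links from all nodes without leaving links. Every link then lies on a route from $s$ to $t$. Give $(s,t)$ a demand so large that the uniform flow on every link exceeds the total original demand. The original pairs keep their routes, so (4) and (5) still hold for them. The uniform flow $h^*$ clearly satisfies (6).

Let $h$ be any proportional equilibrium. It induces $x^*$, so the pair $(s,t)$ uses every link. We claim that it uses all its routes.

Otherwise take a path with as few links as possible that is contained in no used $(s,t)$-route. Write it as $a\chi b$, where $a,b$ are links and $\chi$ may be a single node. Some used route $r_1$ contains $a\chi$, and some used route $r_2$ contains $\chi b$. After $\chi$ they separate, and up to their next common node they follow alternative segments. By (6), replacing the segment of $r_1$ by that of $r_2$ gives a used route. It contains $a\chi b$, a contradiction.

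In an acyclic network, any two paths with the same ends are connected by exchanges of alternative segments. So (6) and positivity imply that, for a random $(s,t)$-traveller who passes a given node, the parts of the route before and after this node are independent. The route is thus a Markov chain, and its flow is proportional to $\prod_{a\in r}\omega_a$ for some weights $\omega_a>0$.

For any other pair $w$, fix a path $\xi$ from $s$ to its origin and a path $\zeta$ from its destination to $t$. By (6), $h_r/h(\xi r\zeta)$ is constant on $\mathcal R_w$. Hence, for all pairs,
$$\log h_r=\text{const}_w+\sum_{a\in r}\log\omega_a .$$
As $h$ and $h^*$ have the same demands and link flows, $\sum_r(h_r-h_r^*)(\log h_r-\log h_r^*)=0$. Every term is nonnegative, so $h=h^*$. $\diamond$

### 3.3 Stochastic Loading

In probit loading (Daganzo & Sheffi, 1977) travellers take the shortest route under randomly perturbed link costs. Other distributions of the link errors are equally possible.

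**Corollary 3** *On the network of Theorem 1, consider any random vector of link costs whose distribution is the same for all OD pairs and which almost surely gives unique shortest routes. Its route choice probabilities satisfy (5), whereas the logit model at the equilibrium travel times satisfies (4).*

**Proof:** Adding a large multiple of $(\lambda_a)$ makes any cost vector positive without changing its shortest routes. So the expected loading is a 1-mixture. All routes of a pair have equal travel time at equilibrium, so logit choice is uniform. $\diamond$

Thus no joint distribution of additive link errors of this kind, however correlated, approximates logit choice on this network.

### 3.4 On the Scope of the Results

High node degrees are not the cause of the failure. Replacing the entering and leaving links of each node by binary trees preserves the routes, and each cost vector on the new network induces one on the old. Nor is the small memory of FW the cause. The cumulative logit dynamics of Li et al. (2024), run on the full route set, can be described by one vector of link valuations and converges to $h^*$ under their step size conditions. It uses logit loadings in place of AON loadings.

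Our networks are non-planar and far larger than any road network, so the results do not contradict favourable experience on particular networks. They show that such experience cannot be turned into a guarantee for all networks by better directions, better step lengths or more iterations. We do not know whether errors close to 100% can occur on planar networks.

## APPENDIX

## A Proof of Lemma 2

Write $e(x)=\exp(x\sqrt{-1})$, and let $\mu$ be the uniform distribution on $F^2$. The sum $\widehat G(u)=\sum_{g\in G}e(2\pi ug/p)$ is constant on each coset of $G$, and $\sum_u|\widehat G(u)|^2=p|G|$. Hence $|\widehat G(u)|\le\sqrt p$ for $u\ne0$. Fourier expansion and the Cauchy-Schwarz inequality then give, for all $I,I'\subseteq F$,
$$|\mu_G(I\times I')-\mu(I\times I')|\le\delta_p:=\sqrt p/|G|=k\sqrt p/(p-1). \tag{7}$$

Put $b=3K^2$. For each $\kappa$, sort $F$ by the values of $P_\kappa$ and cut it into $b$ consecutive groups of at most $p/b+1$ elements. Replace $P_\kappa$ by its minimum over each group. This turns $\Omega$ into a set $\Omega'\supseteq\Omega$.

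For given $j$ and $\kappa$, the replacement changes the truth of $P_\kappa(i)+Q_\kappa(j)\le0$ in at most one group. So $\mu(\Omega'\setminus\Omega)\le K(1/b+1/p)$.

The common refinement of the groupings has at most $b^K$ classes, so $\Omega'$ is a disjoint union of at most $b^K$ product sets. Finally, the pairs that are not plain have $\mu$-measure at most $1/k+1/p$. With (7) we get
$$\mu_G(\Omega)\le\mu(\Omega')+b^K\delta_p\le\mu_U(\Omega)+\frac1k+\frac Kb+\frac{K+1}p+b^K\delta_p .$$
Here $1/k+K/b\le2\eta/3$, and the last two terms tend to zero as $p\to\infty$. $\diamond$

## B Proof of Lemma 4

All expectations refer to the plain walk, and norms are those of $L^2$ for the uniform distribution on $V$. Let $c_\ell$ be the cost of step $\ell$. For real $\omega$ define
$$(T_{\ell,\omega}g)(y)=\mathbb E\,[\,e(\omega c_\ell)\,g(Y_\ell)\mid Y_{\ell-1}=y\,].$$
With $S=A(Y_0)+C+B(Y_n)$, the Markov property gives
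$$|\mathbb E\,e(\omega S)|\le\prod_{\ell=1}^n\|T_{\ell,\omega}\|, \tag{8}$$
since $e(\omega A)$ and $e(\omega B)$ have norm 1.

*Step 1: mixing.* The characters of $V$ are eigenfunctions of $T_{\ell,0}$. For the character given by a nonzero functional $\phi$, the eigenvalue is the mean of $e(2\pi u\,\phi(v_{\ell\rho})/p)$ over $\rho$ and $u\in U$. If $\phi(v_{\ell\rho})\ne0$, the mean over $u$ has modulus at most $(1+|G|)/|U|\le1/2$. By Lemma 3b), $T_{\ell,0}$ therefore has norm at most $3/4$ on functions with mean zero.

*Step 2: one layer.* Fix $\ell$ and $\omega$. Choose unit vectors $f,g$ with $\langle T_{\ell,\omega}g,f\rangle=\|T_{\ell,\omega}\|$. Then
$$\mathcal E:=\mathbb E\,|f(Y_{\ell-1})-e(\omega c_\ell)g(Y_\ell)|^2=2-2\|T_{\ell,\omega}\| .$$
Let $m_f,m_g$ be the means and $s_f,s_g$ the standard deviations of $|f|,|g|$, so that $m_f^2+s_f^2=m_g^2+s_g^2=1$. By Step 1,
$$\mathbb E\,|f(Y_{\ell-1})||g(Y_\ell)|\le m_fm_g+\tfrac34s_fs_g\le1-\tfrac18(s_f^2+s_g^2).$$
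Hence $\mathcal E\ge s_f^2/4$, and
$$\mathbb E\,(|f(Y_{\ell-1})|-1)^2=2(1-m_f)\le2s_f^2\le8\mathcal E. \tag{9}$$

For a block $\beta$ of this layer, let $\mathcal E_\beta$ be the mean of $|f(i)-e(\omega c(i,j))g(j)|^2$ over its plain pairs, of which there are at most $p^2$. The mean of $\mathcal E_\beta$ over the layer is $\mathcal E$.

Take a simple cycle with alternating sum $\pm\nu(\beta)$, and an input $i_1$ on it. The cycle has at most $2p$ edges. Applying the triangle inequality around it, and then the Cauchy-Schwarz inequality, gives
$$|1-e(\omega\nu(\beta))|^2\,|f(i_1)|^2\le2p^3\mathcal E_\beta .$$
Since $|1-e(x)|\le|1-e(x)|\,|f(i_1)|+2\,\big||f(i_1)|-1\big|$, it follows that
$$2(1-\cos\omega\nu(\beta))\le4p^3\mathcal E_\beta+8\sum_{i}(|f(i)|-1)^2,$$
where the sum runs over the $p$ inputs of $\beta$. Average over the blocks of the layer and use (9). The right side becomes at most $(4p^3+64p)\mathcal E\le5p^3\mathcal E$. Thus
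$$\|T_{\ell,\omega}\|\le1-\frac1{5p^3}\operatorname*{mean}_{\beta\text{ in layer }\ell}\big(1-\cos\omega\nu(\beta)\big). \tag{10}$$

*Step 3: all layers.* Let $\mathcal B$ be the set of blocks with $\nu(\beta)\ge\nu$, and put $L=\eta n/(5p^3)$. All layers have the same number of blocks. So (8), (10) and Jensen's inequality give
$$|\mathbb E\,e(\omega S)|\le\operatorname*{mean}_{\beta\in\mathcal B}\ \exp\big(-L(1-\cos\omega\nu(\beta))\big).$$
The function $\int_{-1}^1(1-|u|)e(ux)\,du=2(1-\cos x)/x^2$ is nonnegative, and is at least $1/2$ for $|x|\le1$. Hence
$$\Pr(|S|\le4\nu)\le2\int_{-1}^1\Big|\mathbb E\,e\Big(\frac{uS}{4\nu}\Big)\Big|\,du .$$
For $\beta\in\mathcal B$ put $\theta=\nu(\beta)/(4\nu)\ge1/4$. The interval $[-\theta,\theta]$ is covered by at most $\theta/\pi+1$ periods of the cosine, and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Therefore
$$\int_{-1}^1\exp\big(-L(1-\cos\theta u)\big)\,du\le\Big(\frac1\pi+4\Big)\int_{-\infty}^\infty\exp\big(-2Lx^2/\pi^2\big)\,dx\le\frac{17.1}{\sqrt L}.$$
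We conclude that $\Pr(|S|\le4\nu)\le34.2/\sqrt L\le80\sqrt{p^3/(\eta n)}$. $\diamond$
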